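# A Trichotomy for Model Checking LTL under Synchronous Team Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify all finite transition graphs by the complexity of model checking full LTL under synchronous team semantics, with the labelling and the formula as input. Call an edge an *exit* if it leaves a strongly connected component that contains a cycle. For a graph without exits, the problem is in NEXPTIME. If there are exits, and each is followed by only finitely many infinite walks, it is decidable but not elementary. For every other graph it is $\Sigma^1_1$-complete. In particular, the full logic is decidable on all strongly connected systems, even after terminal states are added, but undecidable on a fixed system with three states. The decidable graphs are exactly those on which every satisfied splitjunction is witnessed by two $\omega$-regular teams.

## 1 Introduction

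Hyperproperties [4] constrain how the executions of a system relate to each other. Krebs, Meier, Virtema, and Zimmermann [5] proposed to specify them by evaluating LTL formulas on *teams*, that is, sets of traces. Under their synchronous semantics, $\mathsf F q$ asks for one time at which all traces satisfy $q$. This expresses bounded termination, which HyperLTL cannot. A disjunction, or *splitjunction*, asks for a division of the team into two parts.

They gave polynomial space algorithms for finite teams of ultimately periodic traces and for splitjunction-free formulas, and left the general model checking problem open. The difficulty is that a formula such as $\mathsf G(\psi\lor\chi)$ requires infinitely many splits of an uncountable team. This led them to a second question: how complicated can the LTL-definable splits of a finite-state system be?

**Earlier Work.** Lück [7] showed that model checking becomes equivalent to third-order arithmetic when contradictory negation is added. Virtema, Hofmann, Finkbeiner, Kontinen, and Yang [15] proved undecidability with inclusion atoms and Boolean disjunction, and $\Sigma^1_1$-hardness with an additional subteam quantifier. They also gave exponential space algorithms for the $k$-coherent and left-flat fragments. These positive results restrict the formula. The 2024 long version [6] of [5] still lists the problem for the unextended logic as open.

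**Our Contribution.** We leave the formula unrestricted and answer both questions for every transition graph. An *exit* is an edge that leaves a strongly connected component containing a cycle. It is *final* if only finitely many infinite walks start in its target.

| Graph | Example | Model checking | Witnessing splits |
|---|---|---|---|
| no exit | any strongly connected graph | in NEXPTIME | decision trees of polynomial depth suffice |
| exits, all final | a strongly connected graph with a cycle, plus terminal states | decidable, not elementary | $\omega$-regular teams suffice |
| a non-final exit | $a\to b\to c$ with three self-loops | $\Sigma^1_1$-complete | hyperarithmetical teams do not suffice |

The precise statements are Theorems 11 and 13. The upper bounds also hold when the graph is part of the input, and with dependence atoms and Boolean disjunction. On the class of all strongly connected structures the problem is NEXPTIME-complete. The lower bounds in the table use the unextended logic and one fixed labelling, which gives every state its own proposition. A coarser labelling may be easier.

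The main step is decidability in the second row. There, a formula accumulates unboundedly many obligations, each concerning a subteam selected by earlier observations. We show that, up to homomorphisms, these collections of obligations take only finitely many forms. For the lower bounds, we show that any exit lets a split build a clock, and that a non-final exit also lets it store counters.

## 2 Preliminaries

**Team Semantics for LTL.** Formulas are built from literals $q,\neg q$, over a countably infinite set of propositions, by $\land,\lor,\mathsf X,\mathsf F,\mathsf G,\mathsf U,\mathsf R$. A trace is an infinite sequence of sets of propositions. For a team $T$, let $T[k,\infty)$ be the set of suffixes of its traces from position $k$. Following [5]:

- $T$ satisfies a literal if the first letter of each of its traces does, and $\land$ is classical.
- $T\models\psi\lor\chi$ if $T=T_1\cup T_2$ with $T_1\models\psi$ and $T_2\models\chi$.
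- $T\models\mathsf X\psi$ if $T[1,\infty)\models\psi$.
- $T\models\mathsf G\psi$ if $T[k,\infty)\models\psi$ for all $k$.
- $T\models\psi\,\mathsf U\,\chi$ if, for some $k$, $T[k,\infty)\models\chi$ and $T[j,\infty)\models\psi$ for all $j<k$. We call $k$ a *witness*.

The *Boolean disjunction* $\psi\sqcup\chi$ holds if $\psi$ holds or $\chi$ holds. It is not part of the logic. The remaining operators are given by $\mathsf F\psi\equiv\top\mathsf U\psi$ and $\psi\mathsf R\chi\equiv\mathsf G\chi\sqcup\chi\mathsf U(\psi\land\chi)$. Satisfaction is downwards closed.

**Frames.** A *frame* $\mathfrak F=(W,R,w_I)$ is a finite directed graph in which every world has a successor and is reachable from $w_I$. Throughout, $n=|W|$. A labelling $\eta$ of the worlds by finite sets of propositions turns it into a Kripke structure $\mathcal K$. A *path* is an infinite walk from $w_I$, and $T(\mathcal K)$ is the team of traces of paths.

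> **Problem:** $\mathrm{TMC}(\mathfrak F)$.
> **Input:** A labelling $\eta$ of $\mathfrak F$ and an LTL formula $\varphi$.
> **Question:** Does $T(\mathcal K)\models\varphi$ hold for $\mathcal K=(\mathfrak F,\eta)$?

We write TMC when the frame is also part of the input.

By a *component* we mean a strongly connected component that contains a cycle. Its *period* is the greatest common divisor of its cycle lengths. An *exit* is an edge leaving a component. A world is *final* if only finitely many infinite walks start in it. Equivalently, it reaches no world that lies on a cycle and has at least two successors. A frame has

- *type 1* if it has no exit,
- *type 2* if it has exits and all their targets are final,
- *type 3* otherwise.

The type is computable in polynomial time.

## 3 Basic Properties

For a set $P$ of paths, write $(P,k)\models\varphi$ if the traces of $P$ satisfy $\varphi$ from position $k$. A split of the traces pulls back to a split of $P$, and a split of $P$ induces a split of the traces. So we may apply the semantics directly to paths.

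A *window formula* is built from literals by $\land,\lor,\mathsf X$. It holds on a team exactly if it holds classically on every trace, and its classical negation is again a window formula. For a window formula $\alpha$, write $\alpha\to\psi$ for $\neg\alpha\lor\psi$. By downwards closure, this says that the subteam of traces satisfying $\alpha$ satisfies $\psi$.

For upper bounds we use *core formulas*. They are built by $\land,\lor,\sqcup,\mathsf X,\mathsf G,\mathsf U$ from atoms $[S]$, where $S\subseteq\eta(W)$. The atom says that all current letters lie in $S$. The *width* of an atom is 1. Widths add at $\lor$, and all other operators take the maximum. Over $\mathcal K$, every LTL formula is equivalent to a core formula of linear depth and width.

A *term* is a tree of finite height whose inner nodes are binary disjunctions or conjunctions of any arity. For now its leaves are *tests* $(i,S)$, true on a path $\pi$ if $\eta(\pi(i))\in S$. Terms are evaluated classically. A *refutation* is a subtree that contains the root, exactly one child of each of its conjunctions, and both children of each of its disjunctions. A term is false exactly if all leaves of some refutation are false.

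A *resolution* of a core formula at time $k$ is a term obtained as follows.

- For $[S]$, take $(k,S)$.
- For $\land$ and $\lor$, join resolutions of the arguments at $k$ by the same connective.
- For $\sqcup$, take a resolution of either argument at $k$.
- For $\mathsf X\psi$, take a resolution of $\psi$ at $k+1$.
- For $\mathsf G\psi$, take a conjunction of resolutions of $\psi$, one at each $j\ge k$.
- For $\psi\mathsf U\chi$, choose $l\ge k$. Take the conjunction of a resolution of $\chi$ at $l$ and resolutions of $\psi$ at $k,\dots,l-1$.

**Lemma 1.** *Let $\varphi$ be a core formula of width $r$. Then $(P,k)\models\varphi$ if and only if some resolution of $\varphi$ at $k$ is true on all paths of $P$. Refutations of such resolutions have at most $r$ leaves. Moreover, TMC is in $\Sigma^1_1$.*

*Proof.* The first two claims follow by induction. For $\lor$, resolutions for the parts of a split combine into one for their union. Conversely, a true disjunction splits $P$ according to which disjunct holds. The other cases restate the semantics.

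A resolution can be coded by a function on $\mathbb N$. It is true on all paths exactly if, for each refutation, no path falsifies all its leaves. This condition is arithmetical in the code. ∎

Put $D=n^3$ and $M=n!$.

**Lemma 2.**

1. *A component of period $p$ is divided into classes indexed by $\mathbb Z/p$, with every internal edge leading to the next class. For worlds $v,v'$ in it and $\ell\ge D$, there is a walk of length $\ell$ from $v$ to $v'$ exactly if $\mathrm{class}(v')-\mathrm{class}(v)\equiv\ell\pmod p$.*
2. *In type 1, every path stays in one component from time $n$ on. In types 1 and 2, if $k\ge n$ and $\pi(k)$ is not final, then $\pi(n),\dots,\pi(k)$ lie in one component.*

*Proof.* The first claim is the cyclic decomposition of a strongly connected graph, together with Wielandt's bound $(n-1)^2+1$ applied to the $p$-th power of the graph on each class [3, Chapter 3]. For the second, every path meets a component before time $n$. It can leave only through an exit, and successors of final worlds are final. ∎

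## 4 Classification of Frames

We prove the lower bounds first and then turn to the algorithms.

### 4.1 Lower Bounds from an Exit

Fix a frame with an exit $e=(s,s')$ from a component of period $p$, and give every world its own proposition. We identify an edge with the window formula saying that it is taken now. A path takes $e$ at most once, at its *exit time*.

Fix a multiple $u\ge\max(3p,D)$ of $p$, and a time $t_s$ at which some path is at $s$. Put $t^*=t_s+u$. Let the window formula $\iota$ say that the path is at $s$ at time $t_s$ and does not take $e$ before $t^*$. Let $Q$ be the set of these paths. Then
$$T(\mathcal K)\models\iota\to\mathsf X^{t^*}\Phi\quad\Longleftrightarrow\quad(Q,t^*)\models\Phi .$$
In this subsection we count time from $t^*$. By Lemma 2, the exit times occurring in $Q$ are then exactly the non-negative multiples of $p$.

**Clocks.** Given $1\le m<N$, divide time into *rounds* of length $B=Nu$. Among the residues modulo $B$, call $\{ju,ju+p\}$ *pair $j$* for $0\le j<m$, and call $ju$ a *slot* for $m\le j<N$. For $0\le i\le m$, let $\Pi_i$ consist of all multiples of $p$ outside pairs $0,\dots,i-1$.

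For a set $\Pi$ of residues, let $\Pi^\circ$ be $\Pi$ without its slots. Call $\Pi$ *rigid* if for every $\delta\not\equiv0$ there is $x\in\Pi^\circ$ with $x-\delta\notin\Pi$.

Since $u\ge3p$, the only sets $\{x,x+p\}$ contained in a union of pairs and slots are those pairs. Hence one pair together with any slots is rigid. So is $\Pi_i$ for $i\ge1$. Indeed, a $\delta$ violating rigidity would be a multiple of $p$ that moves the removed pairs into removed pairs and slots. It would thus preserve $\{0,u,\dots,(i-1)u\}$, which forces $\delta\equiv0$ because $i<N$.

Let $B\mid k$. A set $P\subseteq Q$ is a *$\Pi$-team from $k$* if

- all its exit times $\ge k$ have residues in $\Pi$, and
- every time $\ge k$ with residue in $\Pi^\circ$ is the exit time of one of its paths.

Thus $Q$ is a $\Pi_0$-team from 0.

The formula $(\mathsf X\chi)\mathsf U\chi$ says that $\chi$ holds now or at the next time. Iterating this construction gives a formula $\Diamond\chi$ saying that $\chi$ holds at one of the offsets $0,\dots,B-1$. Define
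$$\mathrm{at}_\Pi=\bigwedge_{j<2B,\ j\bmod B\notin\Pi}\mathsf X^j\neg e,\qquad \mathrm{clk}_\Pi=\mathrm{at}_\Pi\land\mathsf G\Diamond\,\mathrm{at}_\Pi .$$

**Lemma 3.**

1. *If $\Pi$ is rigid, $P$ is a $\Pi$-team from $k$, and $l\ge k$, then $(P,l)\models\mathrm{at}_\Pi$ if and only if $B\mid l$. In particular, $(P,k)\models\mathrm{clk}_\Pi$.*
2. *Let $\Pi',\Pi''$ be rigid, and let $\Pi^\circ$ be the disjoint union of $\Pi'^\circ$ and $\Pi''^\circ$. Suppose that $P'\cup P''$ is a $\Pi$-team from $k$, that $(P',k)\models\mathrm{clk}_{\Pi'}$, and that $(P'',k)\models\mathrm{clk}_{\Pi''}$. Then $P'$ is a $\Pi'$-team and $P''$ is a $\Pi''$-team from $k$.*

*Proof.* 1. If $B\mid l$, the formula holds by definition. Otherwise choose $x\in\Pi^\circ$ with $x-l\notin\Pi$. The time in $[l,l+B)$ with residue $x$ is an exit time, and it violates $\mathrm{at}_\Pi$.

2. Suppose that both parts satisfy their at-formulas at a multiple $l\ge k$ of $B$, as they do at $k$. Every time in $[l,l+2B)$ with residue in $\Pi'^\circ$ is an exit time of the union but not of $P''$. So it is an exit time of $P'$. As in part 1, $\mathrm{at}_{\Pi'}$ fails on $P'$ at $l+1,\dots,l+B-1$. Since $\Diamond\,\mathrm{at}_{\Pi'}$ holds at $l+1$, the formula $\mathrm{at}_{\Pi'}$ holds at $l+B$. The same applies to $P''$. Induction gives both defining conditions for both parts. ∎

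For rigid $\Pi$, put $\mathrm{at}=\mathrm{at}_\Pi$ and define
$$\begin{aligned}
\psi\mathbin{\hat\sqcup}\chi&=\psi\,\mathsf U\,(\chi\,\mathsf U\,\mathsf X^{B-1}\mathrm{at}),&\hat{\mathsf X}\psi&=\mathsf X^B\psi,\\
\psi\,\hat{\mathsf U}\,\chi&=\bigl(\Diamond(\mathrm{at}\land(\psi\mathbin{\hat\sqcup}\chi))\bigr)\,\mathsf U\,(\mathrm{at}\land\chi),&\hat{\mathsf G}\psi&=\mathsf G\Diamond(\mathrm{at}\land\psi).
\end{aligned}$$
Consider a $\Pi$-team at the start of a round. There $\mathsf X^{B-1}\mathrm{at}$ is false, and it is true one step later. Hence $\hat\sqcup$ acts as Boolean disjunction. By Lemma 3, the other three act as next, until, and globally on the sequence of round starts. Put $\hat{\mathsf F}\psi=\top\hat{\mathsf U}\psi$. For a slot $\sigma$, the formula $\mathrm{off}_\sigma=\mathsf X^\sigma\neg e$ says that no path exits in slot $\sigma$ of the current round.

**Lemma 4.** *If $\mathfrak F$ has an exit, then $\mathrm{TMC}(\mathfrak F)$ is not decidable in elementary time.*

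*Proof.* Let $\exists$LTL be the classical logic of single traces built from literals by conjunction, disjunction, $\mathsf X,\mathsf G,\mathsf U$, and existential quantification of propositions. We first show that truth of its closed formulas is not elementary, using the counters of [12, 13].

Let $\ell_0=1$ and $\ell_{j+1}=\ell_j2^{\ell_j}$. For literals $\lambda$ we construct formulas $\Delta_j\lambda\equiv\mathsf X^{\ell_j}\lambda$. As $\Delta_j\neg q$ is the negation of $\Delta_jq$, they may occur in arbitrary Boolean combinations. Let $\Delta_0\lambda=\mathsf X\lambda$. The formula $\Delta_{j+1}\lambda$ quantifies fresh $b,y,c,z$ and asserts
$$\begin{gathered}
b\land\mathsf G(b\leftrightarrow\Delta_jb)\land\Delta_jy\land\mathsf G(y\to\mathsf{XG}\neg y)\land\mathsf X(\neg b\,\mathsf U\,y),\\
(\neg c\,\mathsf U\,y)\land\mathsf G(b\to z)\land\mathsf G\bigl(\mathsf X\neg b\to(\mathsf Xz\leftrightarrow (c\land z))\bigr)\land\mathsf G\bigl(\Delta_jc\leftrightarrow(c\oplus z)\bigr),\\
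\neg o\,\mathsf U\,(o\land\mathsf X\lambda),\quad\text{where }o=c\land z\land\mathsf Xb .
\end{gathered}$$
The first line makes $b$ mark exactly the multiples of $\ell_j$. The second makes the blocks of $c$ count from zero in binary, with carry $z$. So $o$ first holds at $\ell_{j+1}-1$, as required.

These formulas have size $2^{O(j)}$. To describe a Turing machine computation in space $\ell_j$, write its configurations in consecutive blocks and compare them by $\Delta_j$. This proves the claim about $\exists$LTL.

Now take a closed formula $\xi$ that begins with a quantifier. Rename variables so that quantifiers at nesting depth $i\in\{1,\dots,m\}$ bind $q_i$. Put $N=3m$ and assign one slot to each literal. We translate a subformula below $i$ quantifiers by a map $\mathrm{tr}_i$. It replaces a literal $\lambda$ by $\mathrm{off}_\lambda$, keeps conjunction, and uses the hatted operators for $\Pi_i$ for the other connectives. For $q=q_{i+1}$, put
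$$\mathrm{tr}_i(\exists q\,\zeta)=\bigl(\mathrm{clk}_{\Pi_{i+1}}\land\mathrm{tr}_{i+1}(\zeta)\bigr)\lor\bigl(\mathrm{clk}_{\Pi''}\land\hat{\mathsf G}(\mathrm{off}_q\mathbin{\hat\sqcup}\mathrm{off}_{\neg q})\bigr).$$
Here $\Pi''$ consists of pair $i$ and the two slots of $q$, and the displayed hats refer to $\Pi''$.

Let $P$ be a $\Pi_i$-team from $k$. Declare a literal true in a round if $P$ has no exit in its slot. Assume that, from $k$ on, complementary literals are never both true, and literals over $q_{i+1},\dots,q_m$ are never true. Evaluate $\exists$LTL on this partial valuation, with quantifiers still choosing total values. We claim that $(P,k)\models\mathrm{tr}_i(\zeta)$ exactly if $\zeta$ holds at round $k/B$. In the induction, only the quantifier case needs an argument.

Given witnessing values for $q$, put into $P''$ the paths that exit from $k$ on in pair $i$ or in the slot of a true $q$-literal. Let $P'=P\setminus P''$. Then $P''$ satisfies the right disjunct. The set $P'$ is a $\Pi_{i+1}$-team representing the extended valuation, so it satisfies the left one.

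Conversely, Lemma 3 applies to any witnessing split $P'\cup P''$. In each round $P''$ misses a slot of $q$, so $P'$ has an exit there. On all other slots $P'$ agrees with $P$. By induction, $\zeta$ holds in an extension by partial values for $q$. Completing them preserves $\zeta$, which is monotone in the literals.

Hence $\xi$ is true exactly if $(Q,0)\models\mathrm{tr}_0(\xi)$. The translation takes elementary time. ∎

**Lemma 5.** *If $\mathfrak F$ has type 3, then $\mathrm{TMC}(\mathfrak F)$ is $\Sigma^1_1$-hard.*

*Proof.* We store counter values in the witnesses of $\mathsf F$-operators. Choose $e$ with $s'$ not final. Then $s'$ reaches a world $v$ on a simple cycle $\gamma$ such that some edge $f$ out of $v$ is not on $\gamma$. Let $d-1$ be the distance from $s'$ to $v$. Choose $u>d$ divisible also by the length of $\gamma$.

For a multiple $\tau\ge0$ of $u$ and $gu\ge\tau$, there is a path in $Q$ that exits at $\tau$ and takes $f$ exactly once, at time $gu+d$. It goes to $v$, waits on $\gamma$, takes $f$, and avoids $f$ afterwards. Call it a *probe of index $g$*. For finite $Z\subseteq\mathbb N$, let
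$$\mu_Z=\bigvee_{z\in Z}\bigvee_{j<u}\mathsf X^{zu+j}f,\qquad\langle l\rangle=\lceil(l-d)/u\rceil .$$
A probe satisfies $\mu_Z$ at time $l$ exactly if its index lies in $\langle l\rangle+Z$. Note that $\langle gu\rangle=g$.

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started with empty counters, has a *recurrent* run, that is, one using accepting transitions infinitely often [1]. We use the following normal form. A transition $t$ adds $\delta_x(t)\in\{-1,0,1\}$ to each counter $x$. The results must be non-negative, and $t$ may *test* that some of them are zero. By doubling the states, each $t$ is used only at steps of one parity $\varepsilon(t)$.

Take $m=1$, one slot for each transition, and slots $\mathrm{in}_x,\mathrm{out}_x$ for each counter. So $N\ge6$. Put $Z_0=\{0,1\}$ and $Z_1=\{0,2\}$. With $\varepsilon=\varepsilon(t)$, define
$$\begin{aligned}
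\alpha_{t,x}&=(\mathsf X^{\mathrm{out}_x}e\lor\mathsf X^{B+\mathrm{in}_x}e)\to\mathsf X^{2B}\mathsf F\neg\mu_{Z_{1-\varepsilon}},\\
\beta_{t,x}&=(\mathsf X^{\mathrm{in}_x}e\lor\mathsf X^{\mathrm{out}_x}e)\to\mathsf X^{B}\mathsf F\mu_{Z_\varepsilon\cup(N+\delta_x(t)+Z_{1-\varepsilon})}.
\end{aligned}$$
If $t$ tests $x$, omit $\mathsf F$ from $\alpha_{t,x}$. Let $\Pi''$ consist of pair 0 and all slots. Using hats for $\Pi_1$ in $\Phi'$ and for $\Pi''$ in $\Phi''$, and reading empty disjunctions as $\bot$, put
$$\begin{aligned}
\Phi'={}&\mathrm{clk}_{\Pi_1}\land\bigwedge_x(\mathsf X^{\mathrm{in}_x}e\to\mathsf X^B\neg\mu_{Z_0})\land\Bigl(\widehat\bigsqcup_{t\text{ initial}}\mathrm{off}_t\Bigr)\land\hat{\mathsf G}\hat{\mathsf F}\Bigl(\widehat\bigsqcup_{t\text{ accepting}}\mathrm{off}_t\Bigr)\\
&\land\hat{\mathsf G}\,\widehat\bigsqcup_t\Bigl(\mathrm{off}_t\land\bigwedge_x\alpha_{t,x}\land\hat{\mathsf X}\,\widehat\bigsqcup_{t'\text{ follows }t}\mathrm{off}_{t'}\Bigr),\\
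\Phi''={}&\mathrm{clk}_{\Pi''}\land\hat{\mathsf G}\,\widehat\bigsqcup_t\Bigl(\bigwedge_{t'\ne t}\mathrm{off}_{t'}\land\bigwedge_x\beta_{t,x}\Bigr).
\end{aligned}$$
We claim that $(Q,0)\models\Phi'\lor\Phi''$ if and only if the machine has a recurrent run.

"$\Leftarrow$": Let the run use $t_0,t_1,\dots$. For each counter $x$, let $c_k$ be its value before $t_k$, and put $g_k=(k+1)N+c_k$. With $\varepsilon=k\bmod2$, put a path that exits in round $k$ into $P''$ if it

- exits in pair 0 or in slot $t_k$, or
- exits in $\mathrm{in}_x$ and satisfies $\mu_{Z_\varepsilon}$ at time $g_ku$, or
- exits in $\mathrm{out}_x$ and satisfies $\mu_{Z_{1-\varepsilon}}$ at time $g_{k+1}u$.

Let $P'=Q\setminus P''$. Then $P'$ is a $\Pi_1$-team and $P''$ is a $\Pi''$-team. Both choose $t_k$ in round $k$. The time $g_{k+1}u$ fulfils $\alpha_{t_k,x}$ on $P'$, and $g_ku$ fulfils $\beta_{t_k,x}$ on $P''$. The second conjunct of $\Phi'$ holds since $g_0u=B$. The remaining conjuncts hold by the choice of the run.

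"$\Rightarrow$": Let $Q=P'\cup P''$ be a witnessing split. By Lemma 3, the hatted operators have their intended meaning. Let $t_k$ be a transition chosen by $\Phi''$ in round $k$. The paths exiting in any other transition slot of that round lie in $P'$. So $\mathrm{off}_t$ can hold on $P'$ only for $t=t_k$. By $\Phi'$, the sequence $t_0t_1\cdots$ starts in the initial state, respects the control states, and is accepting infinitely often.

Fix $x$. Put $g_0=N$ and $g_{k+1}=\langle l\rangle$, where $l$ is a time at which $\neg\mu$ fulfils $\alpha_{t_k,x}$ in round $k$. Then $g_{k+1}\ge(k+2)N$, with equality if $t_k$ tests $x$.

Let $\varepsilon=k\bmod2$. Consider the probes that exit in round $k$, either in $\mathrm{in}_x$ with index in $g_k+Z_\varepsilon$, or in $\mathrm{out}_x$ with index in $g_{k+1}+Z_{1-\varepsilon}$. They exist for all these indices, and $\Phi'$ excludes them from $P'$. So they lie in $P''$, and $\beta_{t_k,x}$ yields a number $g$ with
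$$(g_k+Z_\varepsilon)\cup(g_{k+1}+Z_{1-\varepsilon})\ \subseteq\ (g+Z_\varepsilon)\cup(g+N+\delta_x(t_k)+Z_{1-\varepsilon}).$$
The two sets on the right are at least 3 apart. Their union therefore contains exactly one translate of $Z_0$ and one of $Z_1$. Hence $g_k=g$ and $g_{k+1}=g_k+N+\delta_x(t_k)$. The numbers $g_k-(k+1)N$ are the counter values of a recurrent run. ∎

### 4.2 Frames without Exits

The next reduction adapts Virtema's reduction for propositional dependence logic [14] and the layered structure of [5]. Temporal operators take over the role of dependence atoms.

**Lemma 6.** *TMC is NEXPTIME-hard on strongly connected structures.*

*Proof.* Truth of dependency quantified Boolean formulas is NEXPTIME-complete [10]. An instance has universal variables $x_1,\dots,x_a$, existential variables $x_{a+1},\dots,x_b$, and a matrix $\theta$. Each existential $x_j$ may depend on the variables indexed by a set $I_j\subseteq\{1,\dots,a\}$.

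Build a structure with layers $0,\dots,2b$, marking layer $j$ by a proposition $y_j$. Layer 0 is the initial world, and layer $2b$ leads back to it. For each $i$, a path freely chooses one of two branches through layers $2i-1$ and $2i$. On the branch for $x_i=0$, a proposition $q$ holds only in the first of these layers. On the other branch it holds only in the second. The first pass of a path thus encodes an assignment. Define
$$J_i\psi=\neg y_{2i-1}\,\mathsf U\,(y_{2i-1}\land\psi),\qquad A_i\psi=J_i\bigl((q\to\psi)\,\mathsf U\,y_{2i+1}\bigr).$$
The operator $J_i$ advances to layer $2i-1$. The operator $A_i$ requires $\psi$ separately on the two subteams determined by $x_i$. So, for $I_j=\{i_1<\dots<i_c\}$, the formula
$$\varphi_j=A_{i_1}\cdots A_{i_c}J_j\bigl((\mathsf Xq)\mathsf Uq\bigr)$$
says that $x_j$ is a function of $x_{i_1},\dots,x_{i_c}$ on the team.

Obtain a window formula $\theta^*$ from $\theta$ by replacing $x_i$ with $\mathsf X^{2i}q$. Then $\theta^*\lor\bigvee_{j>a}\varphi_j$ holds exactly if there are functions $h_j$ of the permitted variables such that every assignment satisfies $\theta$ or some equation $x_j=h_j$. This says that the $1-h_j$ are Skolem functions for the instance. ∎

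A *pattern* is a finite partial map $\alpha$ from times to worlds, and $[\alpha]$ is the set of paths extending it. If $\alpha(0)=w_I$, then $[\alpha]\neq\emptyset$ exactly if the worlds at any two consecutive positions of $\alpha$ are joined by a walk of the right length. A *decision tree* adaptively queries the worlds of a path at chosen times. The next proof adapts the classical bound of decision tree depth by certificate sizes [2].

**Lemma 7.** *TMC is in NEXPTIME on structures of type 1.*

*Proof.* Let $r$ and $d$ be the width and depth of the core formula.

**Claim.** Let $\alpha$ be a pattern defined at least on $0,\dots,n$. Let $\Psi,\Psi'$ be terms whose refutations have at most $r$ leaves, with $\Psi\lor\Psi'$ true on $[\alpha]$. Then a decision tree of depth at most $2Dr^2$ divides $[\alpha]$ into sets on each of which one of the two terms is true throughout.

The paths falsifying $\Psi$ form a union of sets $[\beta]$, for a family $\mathcal B$ of patterns with at most $r$ positions. Let $\mathcal B'$ be such a family for $\Psi'$. Discard all patterns whose sets miss $[\alpha]$. If either family is empty, we are done.

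Otherwise fix $\beta\in\mathcal B$. For every $\beta'\in\mathcal B'$ there are positions $i$ of $\beta$ and $j$ of $\beta'$, both outside the domain of $\alpha$, with $|i-j|<D$. Suppose not. Then $\alpha\cup\beta\cup\beta'$ is a pattern. Two consecutive positions of it both belong to $\alpha\cup\beta$, or both belong to $\alpha\cup\beta'$, or exceed $n$ and are at least $D$ apart. In the last case their worlds lie in the component of $\alpha(n)$, in the classes determined by their times, so Lemma 2 joins them. Thus some path in $[\alpha]$ falsifies both terms, a contradiction.

Query the at most $2Dr$ positions at distance less than $D$ from a position of $\beta$, and add the answers to $\alpha$. Every surviving member of $\mathcal B'$ now has fewer positions outside $\alpha$. After at most $r$ repetitions one family is empty. This proves the claim.

Represent the set of all paths by the tree querying $0,\dots,n$. By the claim and Lemma 1, each split can be realised by extending the current tree by at most $2Dr^2$ levels and distributing its leaves. So we only need teams given by sets of leaves of trees of depth at most $n+1+2Dr^2d$. Such trees have at most $L$ nodes, with $L$ exponential in the input size.

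It remains to bound the times that occur. Call two tuples of numbers, with 0 included in both, *$\theta$-similar* if they have the same order type and the same residues modulo $M$, and corresponding distances are equal or both at least $\theta$. Put
$$\theta_0=D+n+1,\qquad\theta_{i+1}=(L+1)(\theta_i+M).$$
If two tuples are $\theta_{i+1}$-similar, any extension of one by at most $L$ numbers can be matched so that the results are $\theta_i$-similar. To do so, copy the new gaps shorter than $\theta_i$, and shorten the others modulo $M$ into $[\theta_i,\theta_i+M)$. Within each long old gap, one long new gap takes up the remainder. Short old gaps are copied exactly. The maximum grows by at most $\theta_{i+1}$.

Apply this to the tuple consisting of the current time and the times queried in the tree. By Lemma 2, truth of an atom is invariant under $\theta_0$-similarity. The semantics of each operator extends the tuple at most twice. By induction, truth of a formula of depth $i$ is invariant under $\theta_{2i}$-similarity. Moreover, all choices can be restricted to numbers at most $\theta_{2d}$ above the current maximum.

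This bound is exponential. The evaluation therefore has polynomial depth and exponential universal branching. Guessing all existential choices gives a NEXPTIME algorithm. ∎

### 4.3 Frames with Final Exits

We first prove a combinatorial lemma. A *data term* is a finite term whose nodes have labels from a fixed finite set, and some of whose leaves $x$ carry a datum $\mathrm{dat}(x)$. The label determines the kind of a node and whether it carries a datum. Two leaves are *parallel* if their least common ancestor is a disjunction.

A *morphism* $h$ of data terms preserves the root, the child relation, the labels, and the left and right children of disjunctions. For parallel data leaves $x,y$ it must also satisfy
$$\mathrm{dat}(hx)=\mathrm{dat}(hy)\ \Longrightarrow\ \mathrm{dat}(x)=\mathrm{dat}(y).$$
Morphisms preserve parallelism, so they compose. Two data terms are *equivalent* if there are morphisms in both directions.

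Without data, the next lemma is the familiar finiteness of homomorphism types of trees of bounded height (cf. [9]). With data, the equalities between leaves can encode arbitrary graphs, and a different argument is needed.

**Lemma 8.** *Data terms of bounded height over a fixed finite label set fall into finitely many equivalence classes.*

*Proof.* Let $(\Psi_i)_{i\in I}$ be a family of data terms of height at most $d$ with data in $\mathbb N$. Let $\mathcal U$ be an ultrafilter on $I$, to which "almost all" refers. Let $Z\subseteq\mathbb N^I$ contain exactly one function from each class modulo $\mathcal U$. A *template* is a data term whose data are either members of $Z$, called *anchors*, or *names* from a separate infinite set.

- A template $\Gamma$ *covers* a term $\Psi$ *at $i$* if there is a morphism $h\colon\Psi\to\Gamma$ such that $\mathrm{dat}(hx)=z\in Z$ implies $\mathrm{dat}(x)=z(i)$.
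- $\Gamma$ is *generic* if, for every finite $F\subseteq Z$ and almost all $i$, there is a morphism $g\colon\Gamma\to\Psi_i$ that *respects $F$*. This means that, for $z\in F$, $\mathrm{dat}(gx)=z(i)$ implies $\mathrm{dat}(x)=z$.

We show by induction on $d$, for all families, ultrafilters, and choices of $Z$, that *some generic template covers $\Psi_i$ at $i$ for almost all $i$*. Almost all roots have the same label, so we may assume that all do. We give the root of the template this label.

**Single nodes.** Take the same node. If it carries a datum, use the anchor representing $i\mapsto\mathrm{dat}(\Psi_i)$. This template is generic because distinct anchors differ at almost all $i$.

**Disjunctions.** Take templates $\Gamma^1,\Gamma^2$ for the left and right children, with disjoint sets of names. Their disjunction covers almost all $\Psi_i$. Indeed, a datum shared by both sides is an anchor $z$, and all its preimages carry $z(i)$.

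For genericity, enlarge $F$ to contain all anchors of both templates. Choose morphisms $g_i^1$ for the left side that respect $F$. For each data leaf $x$ of $\Gamma^1$, let $z_x\in Z$ represent $i\mapsto\mathrm{dat}(g_i^1x)$. Choose morphisms $g_i^2$ for the right side that respect $F$ and all $z_x$.

For almost all $i$, an equality $\mathrm{dat}(g_i^2y)=\mathrm{dat}(g_i^1x)$ implies $\mathrm{dat}(y)=z_x$. Then $z_x$ is an anchor of $\Gamma^2$, so it lies in $F$, and hence $\mathrm{dat}(x)=z_x$ too. The two maps therefore combine into a morphism respecting $F$.

**Conjunctions.** Let $\mathcal G$ be the set of templates $\Gamma$ for which the conjunction with the single child $\Gamma$ is generic. For finite $\mathcal A\subseteq\mathcal G$, the conjunction $\bigwedge\mathcal A$ is generic, because leaves below different children are not parallel. It suffices to find $\mathcal A$ such that, for almost all $i$, every child of $\Psi_i$ is covered at $i$ by a member of $\mathcal A$.

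Suppose there is none. For every $\mathcal A$ and almost all $i$, choose a child $\Psi_{\mathcal A,i}$ of $\Psi_i$ that no member of $\mathcal A$ covers at $i$. For the remaining pairs choose any single node. Let $\mathcal V$ be an ultrafilter on the finite subsets of $\mathcal G$ that contains $\{\mathcal A\mid\Gamma\in\mathcal A\}$ for every $\Gamma\in\mathcal G$. On pairs $(\mathcal A,i)$, use the ultrafilter "for $\mathcal V$-almost all $\mathcal A$, for $\mathcal U$-almost all $i$".

The members of $Z$, read as functions of pairs, remain pairwise inequivalent. Extend them to a system $Z'$ of representatives. The induction hypothesis yields a template $\Gamma'$ for the family $(\Psi_{\mathcal A,i})$. Replace its anchors outside $Z$ by distinct fresh names to obtain $\Gamma$.

Let $F\subseteq Z$ be finite. As $\Gamma'$ is generic, there is an $\mathcal A$ such that, for almost all $i$, some morphism from $\Gamma$ to the child $\Psi_{\mathcal A,i}$ respects $F$. Hence $\Gamma\in\mathcal G$, and almost all $\mathcal A$ contain $\Gamma$. But $\Gamma$ covers $\Psi_{\mathcal A,i}$ at $i$ for almost all pairs. This contradicts the choice of these children and completes the induction.

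Finally, take any infinite sequence of terms of bounded height and a non-principal ultrafilter. Almost all its members are equivalent to one template. So they are not pairwise inequivalent. ∎

**Configurations.** Fix a structure of type 1 or 2 and a core formula $\varphi$. Let $\Omega$ be the set of infinite walks starting in final worlds. It is a computable finite set of ultimately periodic walks and is closed under suffixes.

A *configuration* $c$ consists of a time $k$ and a finite term $\Psi_c$. The leaves are tests $(i,S)$ with $i<k$, or *threads*, which stand for pending obligations. A thread $\theta$ carries a subformula $\varphi_\theta$ of $\varphi$ and a set $\Omega_\theta\subseteq\Omega$. If $\varphi_\theta$ is an until formula, the thread may be *flagged*.

A *valuation* assigns to each thread a set $A_\theta\supseteq\Omega_\theta$ of infinite walks. The thread is true on a path $\pi$ if $\pi[k,\infty)\in A_\theta$. The valuation *satisfies* $c$ if $\Psi_c$ is true on all paths. It is a *solution* if moreover $A_\theta\models\varphi_\theta$ for every thread. We call $c$ *consistent* if

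- (C1) the valuation assigning all infinite walks to every thread satisfies $c$, and
- (C2) under $A_\theta=\Omega_\theta$, the term $\Psi_c$ is true on every path for which $\pi(k)$ is final.

Both conditions are decidable.

An *expansion* $E(\psi)$ at time $k$ is obtained by the following rules, where $\underline\psi$ denotes a new thread carrying $\psi$:
$$\begin{aligned}
E([S])&=(k,S),&E(\psi\circ\chi)&=E(\psi)\circ E(\chi)\quad\text{for }\circ\in\{\land,\lor\},\\
E(\mathsf X\psi)&=\underline\psi,&E(\psi\sqcup\chi)&=E(\psi)\text{ or }E(\chi),\\
E(\mathsf G\psi)&=E(\psi)\land\underline{\mathsf G\psi},&E(\psi\mathsf U\chi)&=E(\chi)\text{ or }E(\psi)\land\underline{\psi\mathsf U\chi}.
\end{aligned}$$
A *step* replaces every thread $\theta$ by an expansion $E_\theta$ of $\varphi_\theta$, merges nested conjunctions, and increments $k$. The new threads $\theta'$ receive any sets $\Omega_{\theta'}$ subject to the following condition.

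- (C3) Every $\omega\in\Omega_\theta$ makes $E_\theta$ true, where tests are read on $\omega(0)$, and $\theta'$ is true if $\omega[1,\infty)\in\Omega_{\theta'}$.

Flags follow the breakpoint method of Miyano and Hayashi [8]. If a flagged thread postpones its until formula, the thread continuing that formula inherits the flag. If no flag is inherited, the step is a *breakpoint*, and all until threads of the new configuration are flagged.

An *initial* configuration has time 0 and consists of one unflagged thread for $\varphi$. The configurations reachable from initial ones have bounded height. Indeed, the disjunctions on a branch come from strictly nested subformulas, and no two conjunctions are adjacent.

We encode configurations as data terms. The *stamp* of a time $i$ is a disjunction, of fixed shape, of $D$ leaves with data $i,\dots,i+D-1$. Its nodes have special labels recording $i\bmod M$ and $\min(i,n+D)$. To obtain $\tilde c$, replace each test $(i,S)$ by the stamp of $i$, with $S$ added to its labels. Label each thread by its formula, set, and flag. Then take the disjunction of this term with the stamp of $k$. Configurations are *equivalent* if their encodings are.

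**Lemma 9.** *Let $c$ be consistent, let $h\colon\tilde c\to\tilde c'$ be a morphism, and let $A'$ satisfy $c'$. Then $A_\theta=A'_{h\theta}$ defines a valuation satisfying $c$.*

*Proof.* It is a valuation because $\Omega_\theta=\Omega_{h\theta}$. Let $k,k'$ be the times of $c,c'$. Suppose that a path $\pi$ falsifies $\Psi_c$. By (C2), $\pi(k)$ is not final.

Take a refutation whose leaves are all false. Let $i_1,\dots,i_r$ be the times of its tests, and let $i'_1,\dots,i'_r$ be the times of their images. Put $i_0=k$ and $i_0'=k'$. Leaves from different ones of these stamps are parallel. Since $h$ is a morphism:

- (a) $i'_a\equiv i_a\pmod M$;
- (b) if $i_a$ or $i_a'$ is below $n+D$, then $i_a=i_a'$;
- (c) if $0\le i'_b-i'_a<D$, then $i_b-i_a=i'_b-i'_a$.

We construct a path $\pi'$ with $\pi'(i'_a)=\pi(i_a)$ for all $a$ and $\pi'[k',\infty)=\pi[k,\infty)$. If $k'<n+D$, take $\pi'=\pi$.

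Otherwise consider the pattern that agrees with $\pi$ on $0,\dots,n$ and sends $i'_a$ to $\pi(i_a)$. It is well defined by (b) and (c). Let $j<j'$ be consecutive positions of it.

- If $j'<n+D$, the pattern agrees with $\pi$ at both, so $\pi$ joins the two worlds.
- If $j'\ge n+D$ and $j'-j<D$, then both positions are among the $i'_a$. By (c), a segment of $\pi$ joins the worlds.
- If $j'\ge n+D$ and $j'-j\ge D$, then $j\ge n$. The worlds occur on $\pi$ at times in $[n,k]$ congruent to $j$ and $j'$ modulo $M$. By Lemma 2, they lie in one component and are joined by a walk of length $j'-j$.

This gives a walk up to time $k'$ that ends in $\pi(k)$. Continue it as $\pi$ continues. The image of the refutation is a refutation of $\Psi_{c'}$ whose leaves are all false on $\pi'$ under $A'$, a contradiction. ∎

**Lemma 10.** *TMC is decidable on structures of types 1 and 2.*

*Proof.* Explore all sequences of steps through consistent configurations, starting from the initial ones. Stop a branch $c_0,\dots,c_b$ as soon as $c_b$ is equivalent to some $c_a$ with $a<b$. The branching is finite and equivalence is decidable. By Lemma 8 and König's lemma, the exploration terminates. Accept if some stopped branch has a breakpoint between $c_a$ and $c_b$.

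Suppose first that $T(\mathcal K)\models\varphi$. Let $\Omega_\theta$ of the initial thread consist of the paths in $\Omega$. This configuration is consistent, and the set of all paths gives a solution. Define the *rank* of a configuration with a solution as the least $t$ such that, in some solution, all flagged threads have witnesses at most $t$. By Lemma 9, equivalent consistent configurations with solutions have the same rank.

Take a solution attaining the rank. Follow the semantics for one time step on each $A_\theta$, using least witnesses. This yields expansions $E_\theta$ and sets $A_{\theta'}\models\varphi_{\theta'}$ for the new threads, such that every walk in $A_\theta$ makes $E_\theta$ true. Put $\Omega_{\theta'}=A_{\theta'}\cap\Omega$. Then (C3) holds, and the new configuration is consistent and has a solution. Unless the step is a breakpoint, the rank strictly decreases. The branch constructed in this way therefore has a breakpoint between its equivalent configurations.

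Conversely, take an accepting branch and a morphism $h\colon\tilde c_b\to\tilde c_a$. Unfold the initial thread forever, using the expansions on the branch. Treat each thread $\theta$ of $c_b$ as $h\theta$, and place each new test at the current time.

No until formula is postponed forever. Such a thread would be flagged at a breakpoint and would keep its flag, since $h$ preserves flags. This would prevent the next breakpoint. Up to merging conjunctions, the unfolding is therefore a resolution $\Psi$ of $\varphi$ at time 0.

A valuation satisfying $c_{j+1}$ pulls back to one satisfying $c_j$: assign to $\theta$ the walks that make $E_\theta$ true. This set contains $\Omega_\theta$ by (C3). Start with the valuation of $c_b$ given by (C1). Pull it back to $c_a$, and transfer it to $c_b$ by Lemma 9. Do this $t$ times, and then pull back to $c_0$. We find that the unfolding up to time $b+t(b-a)$, with its remaining threads set to true, holds on all paths.

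A path falsifying $\Psi$ would falsify the finitely many tests of a refutation, and hence one of these truncations. So $\Psi$ holds on all paths, and $T(\mathcal K)\models\varphi$ by Lemma 1. ∎

Lemmas 1, 4–7, and 10 together give the classification.

**Theorem 11.** *For every frame $\mathfrak F$, the problem $\mathrm{TMC}(\mathfrak F)$ is*

1. *in NEXPTIME if $\mathfrak F$ has type 1,*
2. *decidable but not elementary if $\mathfrak F$ has type 2,*
3. *$\Sigma^1_1$-complete if $\mathfrak F$ has type 3.*

*The upper bounds also hold when a frame of the respective type is part of the input. The lower bounds in 2 and 3 hold for one fixed labelling of $\mathfrak F$. On the class of strongly connected structures, TMC is NEXPTIME-complete.*

## 5 Extensions

The dependence atom $\mathrm{dep}(\bar q;\bar q')$ of [5] holds if any two traces that currently agree on the propositions $\bar q$ also currently agree on the propositions $\bar q'$.

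**Corollary 12.** *Theorem 11 remains true when these atoms and Boolean disjunction are added to the logic.*

*Proof.* Over $\mathcal K$, a dependence atom is the Boolean disjunction of the atoms $[S]$ for those $S\subseteq\eta(W)$ that satisfy the dependency. In balanced form this has depth at most $n$ and width 1. So every formula becomes, in exponential time, a core formula of polynomial depth and width. The upper bounds use nothing more. ∎

## 6 Definable Splits vs. Regular Splits

A *witness* for $T(\mathcal K)\models\psi\lor\chi$ is a pair of teams with union $T(\mathcal K)$ that satisfy $\psi$ and $\chi$, respectively.

**Theorem 13.** *Let $\mathfrak F$ be a frame.*

1. *In type 1, every splitjunction satisfied by a structure $\mathcal K$ on $\mathfrak F$ has a witness induced by a decision tree on paths. Its depth is polynomial in the sizes of $\mathcal K$ and the formula.*
2. *In types 1 and 2, one can compute a witness in which each part is empty or the team of a finite Kripke structure.*
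3. *In type 3, some structure on $\mathfrak F$ satisfies a splitjunction such that, for every witness $(T_1,T_2)$, the set of finite prefixes of $T_1$ is not hyperarithmetical.*

*Hence $\mathrm{TMC}(\mathfrak F)$ is decidable if and only if, under every labelling, every satisfied splitjunction has an $\omega$-regular witness.*

*Proof.* 1. Query positions $0,\dots,n$, and apply Lemma 1 and the claim in Lemma 7.

2. The resolution obtained from an accepting branch in Lemma 10 has the form $\Psi_1\lor\Psi_2$. Each $\Psi_i$ is evaluated on traces by a finite alternating automaton in which all infinite branches accept. Apart from an initial state, its states are the threads on the branch, and its transitions are their expansions. The traces satisfying $\Psi_i$ thus form an $\omega$-regular safety language $L_i$. By Lemma 1, the teams $T(\mathcal K)\cap L_i$ form a witness. To present them as Kripke structures, take the product of $\mathcal K$ with a deterministic safety automaton for $L_i$, and remove the worlds that lie on no path.

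3. Some two-counter machine has a recurrent run but no hyperarithmetical one. Otherwise recurrence would be $\Pi^1_1$, by Kleene's theorem that $\Pi^1_1$ is closed under existential quantification over hyperarithmetical sets (see [11]). This would contradict its $\Sigma^1_1$-hardness.

For such a machine, take the structure and formulas of Lemma 5. The structure satisfies
$$(\iota\land\mathsf X^{t^*}\Phi')\lor(\iota\to\mathsf X^{t^*}\Phi'').$$
The labelling identifies paths with traces, so any witness gives the split $P'=T_1$, $P''=T_2\cap Q$ of $Q$. In the recurrent run extracted in Lemma 5, $t_k$ is the unique transition whose slot in round $k$ is not an exit time of $P'$. This run is computable from the set of prefixes of $T_1$, which therefore is not hyperarithmetical.

The final assertion follows from Theorem 11, since an $\omega$-regular team has a regular set of prefixes. ∎

## 7 Conclusion

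On a given transition graph, the exits determine whether LTL under synchronous team semantics can be model checked. The same criterion determines whether finite automata suffice to describe its splits. Three questions remain.

1. Lemma 8 proves that the algorithm for type 2 terminates, but gives no explicit time bound. Does a tower of exponentials of elementary height suffice?
2. The classification lets the labelling vary. Is there a similar trichotomy for each labelled structure, where a formula may be unable to observe an exit?
3. The upper bounds rely on downwards closure. Which frames remain decidable with inclusion or independence atoms?

## References

[1] R. Alur and T. A. Henzinger. A really temporal logic. *J. ACM* 41(1), 1994.

[2] M. Blum and R. Impagliazzo. Generic oracles and oracle classes. *FOCS*, 1987.

[3] R. A. Brualdi and H. J. Ryser. *Combinatorial Matrix Theory*. Cambridge University Press, 1991.

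[4] M. R. Clarkson and F. B. Schneider. Hyperproperties. *J. Comput. Secur.* 18(6), 2010.

[5] A. Krebs, A. Meier, J. Virtema, and M. Zimmermann. Team semantics for the specification and verification of hyperproperties. *MFCS*, 2018. arXiv:1709.08510.

[6] A. Krebs, A. Meier, J. Virtema, and M. Zimmermann. Synchronous team semantics for temporal logics. arXiv:2409.18667, 2024.

[7] M. Lück. On the complexity of linear temporal logic with team semantics. *Theor. Comput. Sci.*, 2020. arXiv:2004.12682.

[8] S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32, 1984.

[9] J. Nešetřil and P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *Eur. J. Comb.* 27(6), 2006.

[10] G. Peterson, J. Reif, and S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Comput. Math. Appl.* 41, 2001.

[11] G. E. Sacks. *Higher Recursion Theory*. Springer, 1990.

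[12] A. P. Sistla, M. Y. Vardi, and P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theor. Comput. Sci.* 49, 1987.

[13] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[14] J. Virtema. Complexity of validity for propositional dependence logics. *Inf. Comput.* 253, 2017.

[15] J. Virtema, J. Hofmann, B. Finkbeiner, J. Kontinen, and F. Yang. Linear-time temporal logic with team semantics: expressivity and complexity. *FSTTCS*, 2021. arXiv:2010.03311.
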